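# DP-Walk MH: The Optimal Trade-off Among Privacy, Batch Size, and Convergence Rate in Exact Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis-Hastings (MH) sampler for a large and sensitive dataset should preserve the posterior, read few records per iteration, and be differentially private. Zhang and Zhang (2023) bounded the spectral gap of a sampler designed for these three goals. Their bound vanishes faster than every power of the privacy parameter $\delta$. We give a new exact minibatch sampler, DP-Walk MH, and show that the trade-off has three phases, determined by the sensitivity $\Delta$ of the log acceptance ratio. If $\Delta\le\epsilon$, pure $\epsilon$-privacy costs at most a constant factor in the spectral gap at every batch size. If $\epsilon<\Delta\le2\epsilon$, the gap scales as $\delta^{1-\epsilon/\Delta}$. If $\Delta>2\epsilon$, it scales as $\delta$. We prove a converse for all stateless exact samplers. It matches our bound up to a universal constant when $\Delta\le\epsilon$ or $\Delta>3\epsilon$. In between, it matches on large datasets up to a factor depending only on $\Delta/\epsilon$. For $\Delta\le\epsilon$, we also find the best purely private full-batch acceptance rule in closed form.

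## 1 Introduction

Bayesian inference summarizes a dataset by a posterior distribution, which is usually explored by Markov chain Monte Carlo (MCMC). The Metropolis-Hastings (MH) algorithm accepts or rejects each proposed move so that the posterior is exactly stationary. This decision is expensive, because it involves every record. It can also reveal information about a single record, which matters when records describe patients or customers.

*Differential privacy* (DP) limits such disclosure. Zhang and Zhang (2023) proposed DP-Fast MH, which combines an exact minibatch test with Gaussian noise. Their main convergence theorem compares its spectral gap $\bar\gamma$ with the gap $\gamma$ of standard MH, and they read it as a three-way trade-off among privacy, batch size, and convergence rate. To our knowledge it remains the only guarantee of this kind.

That guarantee has three limitations. It never exceeds $\gamma/2$. It decays like $\exp(-\Theta(\log^2(1/\delta)))$, so it says nothing about pure DP. It also has no converse, which leaves open how much of the loss is necessary.

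In this work, we determine the trade-off. Let $\Delta$ be the sensitivity of the log acceptance ratio. Let $b\le1$ be the batch budget as a fraction of the batch that a non-private exact test needs. Our algorithm, *DP-Walk MH*, is $(\epsilon,\delta)$-DP per iteration and satisfies $\bar\gamma\ge\Psi\gamma/12$, where

$$
\Psi=\begin{cases}
b, & \Delta\le\epsilon,\\[3pt]
\min\left\{b,\ b^{\epsilon/\Delta}(\delta/\epsilon)^{1-\epsilon/\Delta}\right\}, & \epsilon<\Delta\le2\epsilon,\\[3pt]
\min\left\{b,\ \sqrt{b\delta/\epsilon},\ \dfrac{\delta}{\min\{1,\Delta-2\epsilon\}}\right\}, & \Delta>2\epsilon.
\end{cases}\tag{1}
$$

Our contributions are the following.

- We introduce DP-Walk MH and prove that it is private, is exact, respects any given expected batch size, and attains (1) (Theorems 1–3). For $\Delta\le\epsilon$ it satisfies pure DP, and $\bar\gamma/\gamma$ tends to one as $\epsilon/\Delta$ and the batch budget grow.
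- We prove a converse for every stateless exact sampler, whatever its proposal or acceptance mechanism (Theorem 4). It shows that both thresholds and all exponents in (1) are optimal on large datasets.
- For $\Delta\le\epsilon$, we find the pointwise largest $\epsilon$-DP acceptance function (Theorem 5). Its guarantee $\bar\gamma/\gamma\ge1-\sinh(\Delta/2)/\sinh(\epsilon+\Delta/2)$ meets the converse with equality.

## 2 Related Work

**DP Metropolis-Hastings.** Foulds et al. (2016) observed that the plain MH decision is not purely private, since rejection may be impossible on one dataset and possible on a neighbor. Yıldırım and Ermiş (2019) obtained an exact private full-batch chain from the Gaussian penalty method of Ceperley and Dewing (1999). Heikkilä et al. (2019) used the randomness of the test of Barker (1965), but their minibatch version is biased. The closest work is Zhang and Zhang (2023), whose setting we adopt. Section 6 gives a quantitative comparison.

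**Exact Minibatch MH.** Zhang, Cooper and De Sa (2020) introduced TunaMH. With a two-state example, they also proved that a gap ratio $\kappa$ requires an expected batch of order $\kappa(L+L^2)$, where $L$ bounds the total energy difference. Our converse also uses two states, and the bound $\kappa\lesssim b$ in it is a finite-$N$ version of theirs. Yuan and Wang (2024) sharpened the gap bound for TunaMH. Neither paper considers privacy.

**Bernoulli Factories.** Our minibatch test is assembled from known tools: Poisson coins (Beskos et al., 2006), the two-coin algorithm (Gonçalves et al., 2017), and gambler's ruin driven by logistic coins (Huber, 2017). The acceptance functions in Lemma 2 are the generalized Barker functions of Agrawal et al. (2023). Stumpf-Fétizon and Gonçalves (2025) simulate Barker's test for factorized models at polynomial cost by a recursive scheme.

**DP Posterior Sampling.** Another line of work studies the privacy of a posterior draw, or transfers it to the output of a convergent chain (Wang et al., 2015; Bertazzi et al., 2025). We require each transition to be private, so the whole trajectory can be released under composition.

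## 3 Preliminaries

This section fixes the notions of exactness, speed, and privacy. We write $X\lesssim Y$ if $X$ is at most a universal constant times $Y$, and we put $\sigma(y)=1/(1+e^{-y})$.

### 3.1 Metropolis-Hastings

A dataset $D=(x_1,\dots,x_N)$, a prior $\pi_0$, and an energy $U$ define the posterior

$$\pi(\theta)\propto\pi_0(\theta)\exp\Big(-\sum_{i=1}^N U(\theta;x_i)\Big).$$

Let $q$ be a proposal that does not depend on $D$. For a proposed move $\theta\to\theta'$, write

$$u_i=U(\theta;x_i)-U(\theta';x_i),\qquad h=\log\frac{\pi_0(\theta')q(\theta\mid\theta')}{\pi_0(\theta)q(\theta'\mid\theta)},\qquad \ell=h+\sum_{i=1}^Nu_i .$$

Moves with $h=-\infty$ are always rejected. Standard MH accepts with probability $\min\{1,e^\ell\}$. More generally, a function $g:\mathbb R\to[0,1]$ is *balanced* if $g(\ell)=e^\ell g(-\ell)$. Accepting with probability $g(\ell)$ then gives a $\pi$-reversible chain.

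A sampler is *exact* if $\pi$ is stationary for every dataset. The *spectral gap* of a reversible kernel $P$ is

$$\inf_{\operatorname{Var}_\pi\varphi=1}\ \frac12\iint(\varphi(\theta)-\varphi(\theta'))^2\,\pi(d\theta)P(\theta,d\theta').$$

The *batch size* of an iteration is the number of times it reads a record.

### 3.2 Differential Privacy

Two datasets are *neighbors* if they differ in one record.

**Definition 1** (Dwork et al., 2006). A family of kernels $P_D$ is *$(\epsilon,\delta)$-DP per iteration* if $P_D(\theta,\mathcal S)\le e^\epsilon P_{D'}(\theta,\mathcal S)+\delta$ for all states $\theta$, measurable sets $\mathcal S$, and neighbors $D,D'$. The case $\delta=0$ is *pure* DP.

As in earlier work, the states are released, while the sampled indices and the running time are not. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$.

## 4 DP-Walk MH

We use the two assumptions of Zhang and Zhang (2023). We state them for all possible records, as a sensitivity bound requires.

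**Assumption 1.** There are a positive function $c$ and a symmetric function $M\ge0$ such that $|U(\theta;x)-U(\theta';x)|\le c(x)M(\theta,\theta')$ for all $x,\theta,\theta'$. We write $c_i=c(x_i)$ and $C=\sum_ic_i$.

**Assumption 2.** We have $c(x)\le c_{\max}$ for all $x$, and $M(\theta,\theta')\le A$ for every move that $q$ can propose.

Replacing one record changes $\ell$ by at most

$$\Delta=2c_{\max}A.$$

Let $L$ be a public upper bound on $CA$; the choice $L=N\Delta/2$ is always valid. Only our batch size guarantee uses the inequality $CA\le L$. Given a budget $B>0$ for the expected batch size, put

$$W=\min\{N,\ eL(1+L)\},\qquad b=\min\{1,\ B/W\},$$

and define $\Psi$ by (1). When $\Delta>\epsilon$, the algorithm requires $\delta>0$. Its parameters depend only on public quantities and are set as follows.

| Regime | $p$ | $r$ | $\nu$ | $\tau$ |
|---|---|---|---|---|
| $\Delta\le\epsilon$ | $b$ | $\max\{1,\lfloor\min\{\epsilon/\Delta,\ B/(2W)\}\rfloor\}$ | unused | $0$ |
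| $\epsilon<\Delta\le2\epsilon$ | $b/2$ | $1$ | $1-\epsilon/\Delta$ | $\nu^{-1}\log(b/\Psi)$ |
| $2\epsilon<\Delta\le3\epsilon$ | $b/6$ | $1$ | $\epsilon/\Delta$ | $\nu^{-1}\log(b/\Psi)$ |
| $\Delta>3\epsilon$ | $\Psi$ | $1$ | unused | $0$ |

For $0<\nu\le1/2$ and $\tau\ge0$, let $\mu_{\nu,\tau}$ be the probability law with density

$$\nu e^{-\nu\tau}\exp\big(\min\{\nu s,(1-\nu)s\}\big)\qquad\text{on }[-\tau,\tau],$$

and with its remaining mass at $0$. For $\tau=0$ it is the point mass at $0$.

> **Algorithm 1: one iteration of DP-Walk MH**
>
> 1. Propose $\theta'\sim q(\cdot\mid\theta)$. With probability $1-p$, reject and end the iteration.
> 2. Draw a threshold $S\sim\mu_{\nu,\tau}$ and set $j\leftarrow0$.
> 3. Repeat $j\leftarrow j+\texttt{Coin}(S)$ until $j\in\{1,-r\}$.
> 4. Accept $\theta'$ if $j=1$, and reject otherwise.
>
> **Function** $\texttt{Coin}(s)$
>
> 1. Put $\Lambda=CM(\theta,\theta')$. If $e\Lambda(1+\Lambda)\ge N$, compute $\ell$ from all records, and return $+1$ with probability $\sigma(\ell-s)$ and $-1$ otherwise.
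> 2. Set $k=\max\{1,\lceil\Lambda\rceil\}$ and $m\leftarrow0$. Repeat the following round until $|m|=k$.
>    - Draw $Z\in\{-1,1\}$ with $\Pr(Z=1)=\sigma((h-s)/k)$.
>    - Draw a $\mathrm{Poisson}(\Lambda/k)$ number of independent indices, each equal to $i$ with probability $c_i/C$.
>    - Each drawn index $i$ independently *vetoes* with probability $\frac12\left(1-\frac{Zu_i}{c_iM(\theta,\theta')}\right)$.
>    - If there is no veto, set $m\leftarrow m+Z$.
> 3. Return $m/k$.

The algorithm differs from DP-Fast MH in three ways.

**An Exact Coin from Minibatches.** The algorithm does not estimate $\ell$. It simulates a coin whose law is an explicit function of $\ell$.

**Lemma 1.** *$\texttt{Coin}(s)$ returns $+1$ with probability $\sigma(\ell-s)$. Its expected batch size is at most $W$.*

The privacy analysis therefore needs no subsampling argument. Repeated draws of one record and the dependence of the weights $c_i$ on the data have no effect on the law of the output.

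**Pure Privacy Without Added Noise.** Barker's rule $\sigma(\ell)$ is a two-outcome exponential mechanism (McSherry and Talwar, 2007), so it is $\Delta$-DP. When privacy and batch budget are left over, the lower barrier $-r$ spends them on a higher acceptance probability.

**Lemma 2.** *Start a walk at $0$ that steps up with probability $\sigma(y)$ and down otherwise. It reaches $1$ before $-r$ with probability*

$$g_r(y)=1-\frac1{1+e^y+\dots+e^{ry}}.$$

*The expected number of steps until it reaches either point is at most $2r$.*

**A Truncated Random Threshold.** When $\Delta>\epsilon$, privacy allows the acceptance probability of a downhill move to decay only like $e^{-(\epsilon/\Delta)|\ell|}$, until it is of order $\delta/\epsilon$. Balance then forces the acceptance probability of an uphill move to grow like $e^{(1-\epsilon/\Delta)\ell}$. The law $\mu_{\nu,\tau}$ has these two rates built in. It combines the balance-preserving noise of the penalty method with truncation, as in the truncated Laplace mechanism (Geng et al., 2020).

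**Lemma 3.** *Let $S\sim\mu_{\nu,\tau}$ and $f(\ell)=\mathbf E\,\sigma(\ell-S)$. Then $f$ is increasing and balanced, $f(0)\ge e^{-\nu\tau}/2$, and*

$$f'\le(1-\nu)f+\nu e^{-\tau},\tag{2}$$

$$f'\le\nu f+\nu e^{-\tau}+2(1-2\nu)e^{-\nu\tau}.\tag{3}$$

In summary, DP-Walk MH accepts with probability $g(\ell)$, where $g=pg_r$ in the first and last rows of the table and $g=pf$ in the two middle rows. The lemmas are proved in Appendix A.

## 5 Theoretical Analysis on Privacy and Convergence

### 5.1 Privacy Analysis

Given the proposal, an iteration releases one bit, and both of its values must be protected. The proof in Appendix B treats acceptance and rejection separately.

**Theorem 1 (Privacy).** *Under Assumptions 1 and 2, DP-Walk MH is $(\epsilon,\delta)$-DP per iteration. If $\Delta\le\epsilon$, it is $(\epsilon,0)$-DP per iteration. Both claims hold even if the proposal is also released.*

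Any adaptive composition theorem then bounds the privacy loss of a trajectory.

### 5.2 Convergence Analysis

Exactness follows from the balance of $g$, and the convergence rate is governed by $g(0)$. The next two theorems are proved in Appendix C.

**Theorem 2 (Exactness and Batch Size).** *Under Assumptions 1 and 2, DP-Walk MH is reversible with respect to $\pi$. From every state, its expected batch size is at most $B$.*

**Theorem 3 (Convergence Rate).** *Under Assumptions 1 and 2, let $\bar\gamma$ and $\gamma$ be the spectral gaps of DP-Walk MH and of standard MH with the same posterior and proposal. Then*

$$\bar\gamma\ge\frac{\Psi}{12}\,\gamma .$$

*If $\Delta\le\epsilon$, then moreover*

$$\bar\gamma\ge\max\left\{\frac b2,\ 1-\max\Big\{\frac\Delta\epsilon,\frac{2W}B\Big\}\right\}\gamma .\tag{4}$$

We draw three conclusions. First, if $\Delta\le\epsilon$, then $eL(1+L)$ records per iteration suffice for pure DP with half the gap of standard MH. This is the order of batch size needed without privacy.

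Second, privacy and subsampling interact only in a window. For $\Delta\le\epsilon$ we have $\Psi=b$. For $\Delta>3\epsilon$, the last term in (1) is at most $\delta/\epsilon$, so the square root is redundant and

$$\Psi=\min\big\{b,\ \delta/\min\{1,\Delta-2\epsilon\}\big\}.\tag{5}$$

In both cases only the tighter of the two constraints matters. Inside the window, they combine through a weighted geometric mean.

Third, the exponent of $\delta$ rises continuously from $0$ to $1/2$ as $\Delta$ goes from $\epsilon$ to $2\epsilon$, and then jumps to $1$. This suggests limiting the proposal to $A\le\epsilon/(2c_{\max})$ whenever the model allows it.

### 5.3 Optimality Analysis

Following Zhang, Cooper and De Sa (2020), we call a sampler *stateless* if it carries only $\theta$ from one iteration to the next. It may know the model and the weights $c_i$, and it may read records adaptively, with or without replacement. TunaMH, the penalty method, DP-Fast MH, and DP-Walk MH are all stateless.

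The hard instance is the posterior for the direction of a coin's bias. Fix $\Delta>0$ and an even $N\ge4$, and let

$$\theta,x_i\in\{-1,1\},\qquad U(\theta;x)=-\Delta\theta x/4,\qquad\pi_0\text{ uniform}.\tag{6}$$

Standard MH proposes $\theta'=-\theta$. The assumptions hold with $c\equiv1$, $M\equiv A=\Delta/2$, and $L=N\Delta/2$.

**Theorem 4 (Converse).** *Consider any stateless exact sampler for (6) that is $(\epsilon,\delta)$-DP per iteration and has expected batch size at most $B$ from each state on each dataset. Let $\kappa$ be the minimum over datasets of its gap ratio $\bar\gamma/\gamma$.*

*(a) If $\Delta\le\epsilon$ or $\Delta>3\epsilon$, then $\kappa\lesssim\Psi$.*

*(b) If $\epsilon<\Delta\le3\epsilon$, $\delta>0$, and $L\ge4\log(\epsilon/\delta)$, then*

$$\kappa\lesssim\min\big\{(1-\epsilon/\Delta)^{-2},\ 1/b\big\}\,\Psi.$$

*(c) If $\delta=0$ and $\Delta>\epsilon$, then $\kappa\le e^{-(\Delta-\epsilon)N/2}$.*

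*(d) In all cases,*

$$1-\kappa\ge\frac{1-e^{-\Delta}-2\delta}{e^\epsilon-e^{-\epsilon-\Delta}}.$$

*If $1\le L^2\le B\le L\sqrt N/128$, then also $1-\kappa\gtrsim L^2/B$.*

The proof is in Appendix D. Part (c) shows that $\Delta=\epsilon$ is a sharp threshold for pure DP. The first bound in (d) is of order $\Delta/\epsilon$ when $4\delta\le\Delta\le\epsilon$. Hence, in the stated ranges, both terms subtracted from one in (4) have the right order.

Some condition on $L$ is needed in (b). On the model (6), the full-batch rule $g(\ell)=\frac12e^{(\ell-L)/2}$ is balanced and $(\Delta/2,0)$-DP, and its ratio $\frac12e^{-L/2}$ does not depend on $\delta$.

Without a batch constraint, the first phase can be solved exactly. Peskun (1973) showed that the MH rule is the best acceptance rule for a given proposal, and our last theorem is a private counterpart. Call $g$ *$\epsilon$-private* if

$$g(\ell)\le e^\epsilon g(\ell')\quad\text{and}\quad1-g(\ell)\le e^\epsilon(1-g(\ell'))\qquad\text{whenever }|\ell-\ell'|\le\Delta.$$

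Define

$$\rho(t)=\frac{1-e^{-\epsilon-\Delta}-(1-e^{-\epsilon})e^{t-\Delta}}{e^\epsilon-e^{-\epsilon-\Delta}}\qquad(0\le t\le\Delta),$$

and extend it to all $t\ge0$ by $\rho(t+\Delta)=e^{-\epsilon}\rho(t)$. For $t\ge0$, put $g_*(t)=1-\rho(t)$ and $g_*(-t)=e^{-t}g_*(t)$.

**Theorem 5 (Optimal Full-Batch Rule).** *Let $0<\Delta\le\epsilon$. The function $g_*$ is balanced and $\epsilon$-private, and every balanced $\epsilon$-private $g$ satisfies $g\le g_*$ pointwise. The chain that accepts with probability $g_*(\ell)$ has*

$$\bar\gamma\ge\left(1-\frac{\sinh(\Delta/2)}{\sinh(\epsilon+\Delta/2)}\right)\gamma .$$

*No stateless exact $(\epsilon,0)$-DP sampler guarantees a larger constant.*

The rule is obtained by making privacy constraints tight, in the spirit of the optimal private tests of Awan and Slavković (2018). The proof is in Appendix E.

## 6 Comparison with Other Private Algorithms

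Our comparison is between guarantees; we report no experiments.

**DP-Fast MH.** For equal weights $c_i$ and $L=CA$, the bound of Zhang and Zhang (2023) is

$$\frac{\bar\gamma}\gamma\ge(1-\Phi(X))\,e^{-L^2/\lambda-2\sqrt{L^2\log2/\lambda}},\qquad X=\frac{216K^2}{\epsilon^2N^2}\log\frac{2.5K}{\delta N}\,\log^2\Big(1+\frac L\lambda\Big).$$

Here $\Phi$ is the standard normal distribution function, $\lambda$ is the base minibatch size, and $K$ is the size at which the algorithm switches to the full dataset. Suppose that $K\ge\lambda\ge L$ and $K\ge\delta N$. Then $K\log(1+L/\lambda)\ge L\log2$, so

$$X\ge25(\Delta/\epsilon)^2\log\frac{2.5K}{\delta N}.$$

The guarantee is at most $e^{-X^2/2}$. A constant ratio thus requires $\Delta\lesssim\epsilon/\sqrt{\log(2.5K/(\delta N))}$. DP-Walk MH has ratio at least $1/2$ at $\Delta=\epsilon$, $\delta=0$, and $B=W$.

The noiseless branch of DP-Fast MH also needs a correction. Its privacy argument bounds only the ratio of acceptance probabilities. For the plain MH test, the values $\ell=0$ and $\ell=-\Delta$ give rejection probabilities $0$ and $1-e^{-\Delta}$, so that test is not $(\epsilon,\delta)$-DP unless $\delta\ge1-e^{-\Delta}$. This is the obstruction noted by Foulds et al. (2016). Our proofs do not use the theorems of Zhang and Zhang.

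**The Penalty Method.** With Gaussian noise of variance $v$, the penalty method accepts a move with $\ell=0$ with probability $2\Phi(-\sqrt v/2)$. The usual calibration is $v=2(\Delta/\epsilon)^2\log(1.25/\delta)$. The table shows the resulting dependence on $\delta$ as $\delta\to0$.

| Guarantee on $\bar\gamma/\gamma$ | $\Delta\le\epsilon$ | $\epsilon<\Delta\le2\epsilon$ | $\Delta>2\epsilon$ |
|---|---|---|---|
| DP-Fast MH | $e^{-\Theta(\log^2(1/\delta))}$ | same | same |
| Penalty method (full batch) | $\delta^{\Delta^2/(4\epsilon^2)+o(1)}$ | same | same |
| DP-Walk MH | $\Theta(1)$ | $\Theta(\delta^{1-\epsilon/\Delta})$ | $\Theta(\delta)$ |

The exponent of DP-Walk MH is strictly smaller than that of the penalty method for every value of $\Delta/\epsilon$.

## 7 Conclusions and Future Work

We presented an exact private minibatch sampler together with a converse. The two results show that the trade-off among privacy, batch size, and convergence rate changes phase at $\Delta=\epsilon$ and at $\Delta=2\epsilon$.

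Two parts of the window $\epsilon<\Delta\le3\epsilon$ are not determined up to a universal constant. One is the range $L<4\log(\epsilon/\delta)$. The other is the joint limit $\Delta\downarrow\epsilon$ and $b\to0$, where the factor in Theorem 4(b) is unbounded. The converse is also a worst-case statement about stateless samplers. Smooth models, stored summaries of the data, or release of only the final state may allow better rates.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** The full-batch branch has the stated law, and it is used only if $N\le e\Lambda(1+\Lambda)$, in which case $W=N$.

In the other branch, put $v=\sum_iu_i$ and $y=\ell-s$. By Assumption 1, the veto probabilities lie in $[0,1]$ and $|v|\le\Lambda$. Given $Z$, Poisson thinning shows that the number of vetoes is Poisson with mean $(\Lambda-Zv)/(2k)$. A round therefore moves up or down with the respective probabilities

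$$\sigma\Big(\frac{h-s}k\Big)e^{-(\Lambda-v)/(2k)},\qquad\sigma\Big(-\frac{h-s}k\Big)e^{-(\Lambda+v)/(2k)}.$$

Their ratio is $e^{y/k}$, and their sum is at least $e^{-\Lambda/k}\ge1/e$.

Each path stopped at $k$ is $e^y$ times as likely as its mirror image stopped at $-k$. Hence the output is $+1$ with probability $\sigma(y)$.

If $y=0$, the expected number of moves is $k^2$. Otherwise, Wald's identity shows that it equals $k\tanh(y/2)/\tanh(y/(2k))$. This is at most $k^2$, by concavity of $\tanh$ on $[0,\infty)$.

The rounds are i.i.d., and each reads $\Lambda/k$ records on average. Wald's identity now bounds the expected number of rounds by $ek^2$, and the expected batch size by $ek\Lambda\le e\Lambda(1+\Lambda)\le W$. ∎

**Proof of Lemma 2.** The hitting probability is classical, and we derive it together with the time bound. Put $z=e^y$, and let $R$ be the probability of stopping at $-r$. For $0\le j<r$, let $n_j$ be the expected number of downward steps from $-j$. The expected number of upward steps from $-j$ is then $zn_j$.

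Counting net crossings of each edge gives

$$n_{r-1}=R,\qquad n_j-zn_{j+1}=R\quad(j<r-1),\qquad zn_0=1-R.$$

Thus $n_j=R(1+z+\dots+z^{r-1-j})$ and $R=1/(1+z+\dots+z^r)$. In particular $n_j\le1$ and $zn_j\le1$. The expected number of steps is $\sum_j(1+z)n_j\le2r$. ∎

**Proof of Lemma 3.** Write

$$\bar\nu=1-\nu,\qquad\omega=e^{-\nu\tau},\qquad E=e^{-\bar\nu\tau},\qquad J=(1-E)/\bar\nu,\qquad w=1-\nu J.$$

Since $\nu\le\bar\nu$, we have $\nu J\le1$. The density has mass $1-\omega$ on $(0,\tau]$ and mass $\omega\nu J$ on $[-\tau,0)$. The atom at zero therefore has mass $\omega w\ge0$, and $\Pr(S\le0)=\omega$. This gives $f(0)\ge\omega/2$. The function $f$ is increasing because $\sigma$ is.

The density at $-s$ is $e^{-s}$ times the density at $s$. Hence $\mathbf E[e^{-S}\varphi(S)]=\mathbf E[\varphi(-S)]$ for bounded $\varphi$, and

$$e^\ell f(-\ell)=\mathbf E\big[e^{-S}\sigma(\ell+S)\big]=\mathbf E\,\sigma(\ell-S)=f(\ell).$$

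For the derivative bounds, write $f/\omega=w\sigma(\ell)+\nu I_++\nu I_-$, where

$$I_+=\int_0^\tau\sigma(\ell-s)e^{\nu s}ds,\qquad I_-=\int_{-\tau}^0\sigma(\ell-s)e^{\bar\nu s}ds .$$

Integration by parts gives

$$I_+'=\sigma(\ell)-e^{\nu\tau}\sigma(\ell-\tau)+\nu I_+,\qquad I_-'=E\sigma(\ell+\tau)-\sigma(\ell)+\bar\nu I_- .$$

We have $\sigma'\le\sigma\le1$, and $\sigma(\ell-s)\ge e^{-s}\sigma(\ell)$ for $s\ge0$. It follows that $I_+\ge J\sigma(\ell)$, that $I_-\le J$, and that

$$f'/\omega\le(w-\nu E)\sigma(\ell)+\nu E+\nu^2I_++\nu\bar\nu I_- .$$

Using $w-E=(1-2\nu)J$, we obtain

$$(f'-\bar\nu f)/\omega\le\nu(1-2\nu)\big(J\sigma(\ell)-I_+\big)+\nu E\le\nu E .$$

Using $\bar\nu w-\nu E=1-2\nu$, we obtain

$$(f'-\nu f)/\omega\le(1-2\nu)\big(\sigma(\ell)+\nu I_-\big)+\nu E\le2(1-2\nu)+\nu E .$$

Since $\omega E=e^{-\tau}$, these are (2) and (3). ∎

## B Proof of Theorem 1

The proposal is independent of the data, so we condition on it. The function $g$ is increasing. It therefore suffices to prove, for all $\ell$,

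$$g(\ell+\Delta)\le e^\epsilon g(\ell)+\delta,\qquad1-g(\ell)\le e^\epsilon\big(1-g(\ell+\Delta)\big)+\delta.\tag{7}$$

**The case $\Delta\le\epsilon$.** With $z=e^\ell$,

$$g_r(-\ell)=\frac{1+\dots+z^{r-1}}{1+\dots+z^r}=\frac{g_r(\ell)}z,$$

so $g=pg_r$ is balanced. Every nondecreasing balanced function satisfies

$$g(\ell+\Delta)=e^{\ell+\Delta}g(-\ell-\Delta)\le e^{\ell+\Delta}g(-\ell)=e^\Delta g(\ell).\tag{8}$$

The formula for $g_r$ also gives $1-g_r(\ell)\le e^{r\Delta}(1-g_r(\ell+\Delta))$. The same bound holds for $1-g=(1-p)+p(1-g_r)$. Since $r\Delta\le\epsilon$, (7) holds with $\delta=0$.

**The case $\epsilon<\Delta\le3\epsilon$.** We first show that

$$g'\le\frac\epsilon\Delta g+\frac\delta{2\Delta}.\tag{9}$$

If $\Delta\le2\epsilon$, then $e^{-\tau}=\min\{1,\delta/(\epsilon b)\}$. By (2),

$$g'-\frac\epsilon\Delta g\le p\nu e^{-\tau}\le\frac\delta{4\epsilon}\le\frac\delta{2\Delta}.$$

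If $2\epsilon<\Delta\le3\epsilon$, then $\Delta-2\epsilon\le1$ and $1-2\nu=(\Delta-2\epsilon)/\Delta$. Moreover,

$$e^{-\nu\tau}=\frac\Psi b\le\frac\delta{b(\Delta-2\epsilon)},\qquad e^{-\tau}\le\Big(\frac\Psi b\Big)^2\le\frac\delta{\epsilon b}.$$

By (3),

$$g'-\frac\epsilon\Delta g\le\frac b6\Big(\frac\delta{b\Delta}+\frac{2\delta}{b\Delta}\Big)=\frac\delta{2\Delta}.$$

This proves (9). Integrating it over an interval of length $\Delta$ gives

$$g(\ell+\Delta)\le e^\epsilon g(\ell)+\frac{e^\epsilon-1}{2\epsilon}\,\delta.$$

As $\epsilon\le1$, the first inequality of (7) follows.

For the second, note that $g\le p\le1/2$. Therefore

$$g(\ell+\Delta)-g(\ell)\le(e^\epsilon-1)g(\ell)+\delta\le(e^\epsilon-1)\big(1-g(\ell+\Delta)\big)+\delta,$$

which rearranges to the second inequality.

**The case $\Delta>3\epsilon$.** Here $g=\Psi\sigma$. Since $\sigma'\le1/4$ and $\Delta/4\le\Delta-2\epsilon$, equation (5) gives

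$$g(\ell+\Delta)-g(\ell)\le\Psi\min\{1,\Delta/4\}\le\delta.$$

Both inequalities of (7) follow. ∎

## C Proofs of Theorems 2 and 3

**Reversibility.** The function $g$ is balanced, by Lemma 3 and Appendix B. The reverse move has log ratio $-\ell$. Hence

$$\pi(\theta)q(\theta'\mid\theta)g(\ell)=\pi(\theta')q(\theta\mid\theta')e^{-\ell}g(\ell)=\pi(\theta')q(\theta\mid\theta')g(-\ell).$$

**Batch size.** If $r=1$, the algorithm calls $\texttt{Coin}$ once with probability $p\le b$ and otherwise reads nothing. The expected batch size is at most $bW\le B$. If $r\ge2$, Lemmas 1 and 2 and Wald's identity bound it by $2rW\le B$. This proves Theorem 2.

**Spectral gap.** A nondecreasing balanced $g$ satisfies

$$g(\ell)=g(|\ell|)\min\{1,e^\ell\}\ge g(0)\min\{1,e^\ell\}.$$

Rejections contribute nothing to the integral defining the gap, so

$$\bar\gamma\ge g(0)\gamma.\tag{10}$$

In the middle rows of the table, Lemma 3 gives $g(0)\ge pe^{-\nu\tau}/2=p\Psi/(2b)$. In the other rows, $g(0)=pr/(r+1)$. The four rows thus give $g(0)\ge\Psi/2$, $\Psi/4$, $\Psi/12$, and $\Psi/2$.

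It remains to prove the second bound in (4). It is vacuous if $B<W$. Otherwise $p=1$, and

$$1-g(0)=\frac1{r+1}\le\max\Big\{\frac\Delta\epsilon,\frac{2W}B\Big\}.\qquad∎$$

## D Proof of Theorem 4

**Reduction to one function.** Put $\ell(x)=\frac\Delta2\sum_ix_i$. It ranges over the grid $G=\Delta\mathbb Z\cap[-L,L]$. Let $a(\theta,x)$ be the probability that the sampler leaves $\theta$ on dataset $x$. On two states, stationarity is equivalent to detailed balance, so

$$a(-s,sx)=e^{\ell(x)}a(s,sx)\qquad(s=\pm1).$$

The gap of a two-state chain is the sum of its two leaving probabilities. If $\ell(x)\ge0$, then on the dataset $sx$ we have $\gamma=1+e^{-\ell(x)}$ and $\bar\gamma/\gamma=a(-s,sx)$.

Consider the following procedure on input $x$. Permute the records uniformly, draw a uniform sign $s$, and run one iteration from state $-s$ on the permuted dataset multiplied by $s$. The probability of a move depends only on $\ell(x)$. Denote it by $g(\ell(x))$. Averaging the identities above gives, on $G$,

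$$g(t)=e^tg(-t),\qquad\kappa\le g(t)\le1\quad\text{for }t\ge0.\tag{11}$$

The procedure has expected batch size at most $B$. It is a mixture of $(\epsilon,\delta)$-DP mechanisms, so (7) holds whenever $\ell,\ell+\Delta\in G$.

**A consequence of the batch budget.** We claim that for $t,t'\in G\cap[-L/2,L/2]$, and for both $F=g$ and $F=1-g$,

$$\sqrt{F(t)}\le\sqrt{F(t')}+\frac{2|t-t'|\sqrt B}L+3\sqrt{\frac BN}.\tag{12}$$

Abort the procedure when it requests more than $\lfloor N/8\rfloor$ distinct records. By Markov's inequality, this has probability at most $8B/N$. Let $\tilde F$ be the probability of the outcome counted by $F$ with no abort. Then $F-8B/N\le\tilde F\le F$.

Condition on $s$ and on the sampler's internal randomness. Because of the permutation, the newly read entries of $x$ are draws without replacement from an urn. At $t$ the urn has $m=N/2+t/\Delta$ positive entries, and at $t'$ it has $m'=N/2+t'/\Delta$. Both numbers lie in $[N/4,3N/4]$.

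Before any draw, let $n_+$ and $n_-$ count the positive and negative entries left in the second urn. Each is at least $N/8$ and their sum is at least $7N/8$, so $n_+n_-\ge N^2/16$. Given the same history, the Kullback–Leibler divergence between the next draws is at most their $\chi^2$ divergence, which is

$$\frac{(m-m')^2}{n_+n_-}\le\frac{4(t-t')^2}{L^2}.$$

The expected number of draws is at most $B$. By the chain rule, the divergence between the two truncated transcripts is at most $4B(t-t')^2/L^2$. The inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ and data processing give

$$\Big|\sqrt{\tilde F(t)}-\sqrt{\tilde F(t')}\Big|\le\frac{2|t-t'|\sqrt B}L.$$

Together with the bounds relating $F$ and $\tilde F$, this proves (12).

**The batch bound.** We show that, in all cases,

$$\kappa\lesssim b.\tag{13}$$

Since $\kappa\le1$, it suffices to show $\kappa\lesssim B/W$.

Suppose $L<4$. The procedure reads at least one record with probability at most $B$, and its behavior until the first read does not depend on the data. Hence

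$$\kappa(1-e^{-L})\le g(L)-g(-L)\le B.$$

Now use $1-e^{-L}\ge L/5$ and $W\le5eL$.

Suppose $L\ge4$, and let $t$ be the smallest grid point with $t\ge1$. Then $t\le\max\{2,\Delta\}\le L/2$ and $t/L\le\max\{2/L,2/N\}$. Since $g(-t)\le g(t)/e$, applying (12) with $t'=-t$ gives

$$\kappa\le g(t)\lesssim B/L^2+B/N\lesssim B/W.$$

**The privacy bound for $\Delta>2\epsilon$.** Applying (7), then (11), and then (7) again gives

$$g(0)\le e^\epsilon g(-\Delta)+\delta=e^{\epsilon-\Delta}g(\Delta)+\delta\le e^{2\epsilon-\Delta}g(0)+2\delta.$$

Therefore

$$\kappa\le\frac{2\delta}{1-e^{2\epsilon-\Delta}}\le\frac{4\delta}{\min\{1,\Delta-2\epsilon\}}.\tag{14}$$

Part (a) follows from (5), (13), and (14).

**Part (b).** Put

$$d=\delta/\epsilon,\qquad\beta=\min\{1-\epsilon/\Delta,\ 1/2\},\qquad\alpha=1-\beta,\qquad\Gamma=\min\{\beta^{-2},\ 1/b\}\ge1.$$

In view of (13) and (14), it suffices to prove

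$$\kappa\lesssim\Gamma\,b^\alpha d^\beta.\tag{15}$$

If $\kappa\le2d$, this follows from (13) by writing $\kappa=\kappa^\alpha\kappa^\beta$.

Assume $\kappa>2d$, and let $t_*\ge0$ be the largest multiple of $\Delta$ with $2de^{\alpha t_*}\le\kappa$. Since $\alpha\ge1/2$, we have $t_*\le2\log(1/d)\le L/2$. Maximality and $\Delta\le3$ give

$$\kappa\lesssim de^{\alpha t_*}.\tag{16}$$

For grid points $t\ge0$, define $y(t)=e^{-\beta t}g(t)=e^{\alpha t}g(-t)$. Since $\alpha\Delta\ge\epsilon$, inequality (7) at $\ell=-t-\Delta$ gives

$$y(t)\le y(t+\Delta)+\delta e^{\alpha t}.$$

Summing, we obtain for every grid point $t\in[0,t_*]$

$$y(t)\le y(t_*)+\frac{\delta e^{\alpha t_*}}{e^{\alpha\Delta}-1}\le y(t_*)+\frac\kappa2 .$$

As $y(0)\ge\kappa$, it follows that

$$\kappa\le2y(t_*)=2e^{-\beta t_*}g(t_*),\qquad y(t)\le2y(t_*).\tag{17}$$

We next show that

$$\kappa\lesssim\Gamma b\,e^{-\beta t_*}.\tag{18}$$

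Let $w$ be the smallest multiple of $\Delta$ with $e^{\beta w}\ge8$. Then $1\le w\le\beta^{-1}\log8+3\le4/\beta$.

If $t_*<w$, then $e^{\beta t_*}<8$, and (18) follows from (13).

If $t_*\ge w$, then (17) gives $g(t_*-w)\le2e^{-\beta w}g(t_*)\le g(t_*)/4$. Applying (12) to $t_*$ and $t_*-w$ yields

$$\tfrac12\sqrt{g(t_*)}\le\frac{8\sqrt B}{\beta L}+3\sqrt{\frac BN}.$$

Here $L\ge2w\ge1$, so $g(t_*)\lesssim\beta^{-2}B/W$. Since also $g(t_*)\le1$, we get $g(t_*)\lesssim\Gamma b$. Now (17) gives (18).

Finally, raise (18) to the power $\alpha$ and (16) to the power $\beta$, and multiply. The factors involving $t_*$ cancel, and (15) follows.

**Part (c).** For $\delta=0$, (7) and (11) give $g(t)\le e^{\epsilon-\Delta}g(t+\Delta)$. Iterating $N/2$ times from $t=0$ proves the claim.

**Part (d).** Put $R=1-g$, so that $1-\kappa\ge R(0)$. By (7) and (11),

$$e^\epsilon R(0)+\delta\ge R(-\Delta)=1-e^{-\Delta}+e^{-\Delta}R(\Delta)\ge1-e^{-\Delta}+e^{-\epsilon-\Delta}\big(R(0)-\delta\big).$$

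Rearranging gives the first bound.

For the second, let $t_0=L^2/(64B)\le1/64$. The hypothesis $B\le L\sqrt N/128$ gives $\Delta=2L/N\le t_0$ and $B/N\le t_0/256$. Choose a grid point $t\in[t_0,2t_0]$. Then $t\le1/32\le L/2$, and

$$\sqrt{R(-t)}\ge\sqrt{1-e^{-t}}\ge0.9\sqrt t,\qquad\frac{2t\sqrt B}L\le0.4\sqrt t,\qquad3\sqrt{\frac BN}\le0.2\sqrt t.$$

By (12), $\sqrt{R(0)}\ge0.3\sqrt t$. Hence $1-\kappa\gtrsim L^2/B$. ∎

## E Proof of Theorem 5

Write $Q=e^\epsilon-e^{-\epsilon-\Delta}$ and $R_*=1-g_*$. Substitution gives

$$\rho(0)=\frac{1-e^{-\Delta}}Q=\frac{\sinh(\Delta/2)}{\sinh(\epsilon+\Delta/2)},\qquad\rho(\Delta)=e^{-\epsilon}\rho(0).$$

So $\rho$ is continuous, piecewise smooth, decreasing, and takes values in $(0,1)$. The function $g_*$ is balanced by definition.

**Monotonicity.** On each smooth piece,

$$\rho-\rho'\le\frac{1-e^{-\epsilon-\Delta}}Q<1,\qquad Q|\rho'|\le1-e^{-\epsilon}.$$

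The first bound shows that $e^{-t}(1-\rho(t))$ is decreasing in $t$. Hence $g_*$ is increasing on $\mathbb R$, and (10) gives the stated gap.

**Privacy.** The acceptance inequality follows from (8). For rejection, we must show $R_*(\ell)\le e^\epsilon R_*(\ell+\Delta)$ for all $\ell$.

For $\ell\ge0$, equality holds by definition.

For $\ell=-t\in[-\Delta,0]$, both sides equal $\big(e^\epsilon-e^{-\Delta}-(e^\epsilon-1)e^{-t}\big)/Q$.

For $\ell=-t-\Delta$ with $t\ge0$, we have

$$e^t\big(e^\epsilon R_*(-t)-R_*(-t-\Delta)\big)=(e^\epsilon-1)e^t-e^\epsilon+e^{-\Delta}+Q\rho(t).$$

The right side vanishes at $t=0$. On each piece its derivative is at least $(e^\epsilon-1)-(1-e^{-\epsilon})\ge0$. It is therefore nonnegative.

**Maximality.** Let $g$ be balanced and $\epsilon$-private, and put $R=1-g$. For $0\le t\le\Delta$,

$$e^\epsilon R(t)\ge R(t-\Delta)=1-e^{t-\Delta}+e^{t-\Delta}R(\Delta-t),$$

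$$e^\epsilon R(\Delta-t)\ge R(-t)=1-e^{-t}+e^{-t}R(t).$$

Substituting the second inequality into the first gives $QR(t)\ge Q\rho(t)$. The constraint $R(t+\Delta)\ge e^{-\epsilon}R(t)$ extends $R\ge\rho$ to all $t\ge0$. Balance then gives $g\le g_*$ on $\mathbb R$.

Finally, Theorem 4(d) with $\delta=0$ shows that every stateless exact $(\epsilon,0)$-DP sampler has $\kappa\le1-\rho(0)$ on the model (6). ∎
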